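\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A short proof that the Curveball algorithms sample networks with fixed degrees uniformly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curveball algorithms randomise a network by letting pairs of vertices trade neighbours. Carstens, Berger and Strona proved that their undirected, directed and global versions converge to the uniform distribution, once certain forced triangles have been oriented at random. Their proof imports separate connectivity theorems for the switching model. Here we prove the whole result from the definitions and the basic convergence theorem for Markov chains. The main step compares two column sums of the difference of two adjacency matrices, and it is the same for bipartite, undirected and directed graphs.
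\end{abstract}

\section{Introduction}

To decide whether a feature of an observed network is surprising, one often compares the network with random graphs of the same degrees. Such graphs are usually produced by a Markov chain. The \emph{switching model} exchanges the ends of two edges in each step. The \emph{Curveball algorithm} \cite{Verhelst,Strona} redistributes all the neighbours that two vertices do not share. It was designed for bipartite graphs, where its limit is uniform \cite{Carstens}.

Carstens, Berger and Strona \cite{CBS} extended the algorithm to undirected and directed graphs, and introduced global versions in which many pairs trade at once. Their main result \cite[Theorems 5, 6, 11, 15 and Corollary 7]{CBS} identifies the limits of these chains. For undirected and bipartite graphs the limit is uniform on all graphs with the given degrees. For directed graphs there may be \emph{induced cycle sets}: triples that induce a directed cycle in every graph with these degrees. If there are $k$ of them, the state graph has $2^k$ isomorphic components and the limit is uniform on each. Orienting the $k$ cycles at random beforehand gives a uniform limit on the whole state space.

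The difficulty lies in finding the components, and for this \cite{CBS} relies on the literature about switches. Connectivity is classical for bipartite graphs \cite{Ryser} and for graphs \cite{Taylor}. For directed graphs, Rao, Jana and Bandyopadhyay \cite{Rao} showed that switches together with triangle reversals connect the state space. The proofs of this fact in \cite{BMH,EKM} decompose a symmetric difference into alternating cycles and distinguish cases according to their shape. The components under switches alone were determined by Berger and M\"uller-Hannemann \cite{BMH} and by LaMar \cite{LaMarSampling}. LaMar's argument is the shortest we know. It takes as input both the theorem of Rao et al.\ and a structure theorem from his longer paper \cite{LaMarRealizing}.

Here we replace these ingredients by two short lemmas. The first, Lemma~\ref{lem:closer}, says that one switch brings any two different graphs with equal degrees closer, unless they contain a directed triangle in opposite orientations. Its proof uses no alternating cycles and no canonical graph, and it yields the connectivity theorems of \cite{Ryser,Taylor,Rao} together. The second, Lemma~\ref{lem:stuck}, says that a triangle which switches cannot reverse is an induced cycle set. It follows from the first lemma and one sum of non-negative terms.

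Several ideas are borrowed. Comparing the neighbourhoods of two vertices to find a switch is the basis of arguments of Havel--Hakimi type \cite{KW}; we apply it to the difference of two graphs. Switching in whichever of the two graphs allows it is also standard \cite[Lemma 3.5]{EKM}. The two configurations excluded in Lemma~\ref{lem:stuck}, and the resulting pattern of arcs, are LaMar's \cite[Theorems 3.3 and 3.4]{LaMarSampling}. We dispense with his explicit switch sequences and with the appeal to the structure theorem. Finally, we avoid computing transition probabilities by viewing a trade as uniform resampling within a block, as in \cite{Verhelst,CK}.

Section~\ref{sec:algorithms} defines the algorithms, Section~\ref{sec:convergence} proves the main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:adjusted}), and Section~\ref{sec:conclusion} concludes. The Appendix, which the main proof does not need, recovers the test of \cite{LaMarRealizing,CBS} for finding induced cycle sets from the degrees.

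\section{The Curveball algorithms}
\label{sec:algorithms}

We identify a directed graph on $\{1,\dots,n\}$ with its adjacency matrix $A$, a $0/1$ matrix with zero diagonal. We write $x\to y$ if $A_{xy}=1$, and $A_x=\{y:x\to y\}$ for the \emph{adjacency set} of $x$. An undirected graph is such a matrix that is symmetric. A \emph{degree sequence} prescribes the row and column sums. We fix a degree sequence, directed or undirected, and assume that the set $\Omega$ of its \emph{realisations} is non-empty.

A bipartite graph with classes $V$ and $U$ is treated as a directed graph with all arcs going from $V$ to $U$. Every directed graph with the same degrees has this form, because $V$ receives no arcs and $U$ sends none.\footnote{Directed graphs in which self-loops are allowed are bipartite graphs on two copies of the vertex set, so they are covered too.} The \emph{trading vertices} are those of $V$ in the bipartite case and all vertices otherwise. We assume there are at least two.

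\subsection{Trades and global trades}

One step of the bipartite, Directed or Undirected Curveball algorithm is a \emph{trade}. (a) Pick a pair $\{i,j\}$ of trading vertices uniformly at random. (b) Form the sets $A_{i-j}=A_i\setminus(A_j\cup\{j\})$ and $A_{j-i}=A_j\setminus(A_i\cup\{i\})$, whose union we call the \emph{pool}. (c) Take the pool out of $A_i$ and $A_j$, give a uniformly random subset of size $|A_{i-j}|$ to $A_i$, and give the rest to $A_j$. For undirected graphs, the same changes are made in columns $i$ and $j$.

One step of a global algorithm is a \emph{global trade}. List the trading vertices in a uniformly random order $i_1,i_2,\dots$ and apply (b) and (c) to $\{i_1,i_2\},\{i_3,i_4\},\dots$ in turn, leaving the last vertex idle if their number is odd. For bipartite and directed graphs, different pairs use different rows, so this is the simultaneous global trade of \cite{CBS}. For undirected graphs it is the later variant of \cite{Global}, which our proof also covers.

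\subsection{Switches and induced cycle sets}

Let $x,y,w,z$ be distinct vertices with $x\to y$, $w\to z$, $x\not\to z$ and $w\not\to y$. A \emph{switch} replaces $x\to y$, $w\to z$ by $x\to z$, $w\to y$. For undirected graphs it changes the four transposed entries as well. We write $A\sim B$ if a sequence of switches leads from $A$ to $B$. This is an equivalence relation on $\Omega$.

\begin{lemma}
\label{lem:switch}
Every switch is a possible trade, and every trade is a (possibly empty) sequence of switches.
\end{lemma}
\begin{proof}
The conditions for the switch above say exactly that $y\in A_{x-w}$ and $z\in A_{w-x}$. So a switch is a one-for-one exchange within a pool. Any redistribution in (c) is a succession of such exchanges.
\end{proof}

A triple $T$ is a \emph{directed triangle} of $A$ if it can be labelled so that the arcs inside $T$ are exactly $x\to y\to z\to x$. Reversing these arcs changes six entries and gives another realisation, denoted $\rho_T(A)$. An \emph{induced cycle set} \cite{BMH} is a triple that is a directed triangle of every realisation. Undirected and bipartite graphs have no directed triangles, and hence no induced cycle sets. Since a switch in a directed graph changes only four entries,
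\begin{equation}
\label{eq:invariant}
\text{switches preserve the orientation of every induced cycle set.}
\end{equation}

The \emph{adjusted} directed algorithms orient each induced cycle set by an independent fair coin, and then perform trades or global trades.

\section{Convergence to the uniform distribution}
\label{sec:convergence}

The \emph{state graph} of a Markov chain joins two states when one can follow the other with positive probability. The only result we quote is the following form of the convergence theorem for finite chains \cite{LPW}.

\begin{thm}
\label{thm:markov}
If the transition matrix of a finite Markov chain is symmetric and has positive diagonal, then the chain converges to the uniform distribution on the component of the state graph in which it starts.
\end{thm}

We first check these hypotheses and then determine the components.

\subsection{The transition matrices}

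\begin{lemma}
\label{lem:symmetric}
Each algorithm, with trades or with global trades, has a symmetric transition matrix with positive diagonal. The components of its state graph are the classes of $\sim$.
\end{lemma}
\begin{proof}
Fix a pair $e=\{i,j\}$. Steps (b) and (c) change only the allocation of the pool; the pool itself and the sizes of the two shares stay the same. They therefore partition $\Omega$ into blocks and move to a uniformly random member of the current block. So their transition matrix $P_e$ is symmetric with positive diagonal.

The matrix of a trade is the average of the $P_e$. That of a global trade is an average of products $P_{e_1}\cdots P_{e_r}$. Transposing a product reverses the list of pairs, and the reversed list is equally likely, so this average is symmetric too. Every pair can occur in a step, and every pair may leave the graph unchanged. Hence one step can do nothing, and it can perform any given single trade. Conversely, every step consists of trades. Now apply Lemma~\ref{lem:switch}.
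\end{proof}

\subsection{Bringing two realisations closer}

Let $d(A,B)$ be the number of entries in which $A$ and $B$ differ.

\begin{lemma}
\label{lem:closer}
For any two different realisations $A$ and $B$, at least one of the following holds.
\begin{enumerate}
\item[(i)] A single switch in $A$ or in $B$ decreases $d(A,B)$.
\item[(ii)] Some triple is a directed triangle of both $A$ and $B$, with opposite orientations.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (i) fails. The matrix $D=A-B$ has zero diagonal, zero row sums and zero column sums. We claim that, for all $x,y,z$,
\begin{equation}
\label{eq:rule}
D_{xy}=1,\ D_{xz}=-1\quad\Longrightarrow\quad D_{yz}=1,\ D_{zy}=-1 .
\end{equation}
Suppose that $D_{xy}=1$ and $D_{xz}=-1$, and that some $w\notin\{x,y,z\}$ has $D_{wy}<D_{wz}$. Then
\[
A_{wy}-A_{wz}<B_{wy}-B_{wz},
\]
so the left side is $-1$ or the right side is $1$. Accordingly, rows $x,w$ and columns $y,z$ admit a switch in $A$ or in $B$. This switch removes both disagreements in row $x$. It also removes at least one in row $w$, since $D_{wy}$ and $D_{wz}$ are not both zero. It thus removes at least three disagreements and creates at most one (for undirected graphs both counts are doubled), contrary to our assumption.

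Hence $D_{wy}\ge D_{wz}$ for all $w\notin\{x,y,z\}$. Comparing the sums of columns $y$ and $z$ gives
\[
0=\sum_w (D_{wy}-D_{wz})\ \ge\ 2-D_{yz}+D_{zy},
\]
where the terms on the right come from rows $x$, $y$ and $z$. This proves \eqref{eq:rule}.

Since $D\neq0$ and its row sums vanish, there are $x,y,z$ with $D_{xy}=1$ and $D_{xz}=-1$. Then $D_{yz}=1$ and $D_{zy}=-1$. Transposition preserves switches and distances, so \eqref{eq:rule} also holds for the transpose of $D$. Applied to the entries $D_{xy}=1$, $D_{zy}=-1$ of column $y$, it gives $D_{zx}=1$. Applied to the entries $D_{yz}=1$, $D_{xz}=-1$ of column $z$, it gives $D_{yx}=-1$. These six values say that $x\to y\to z\to x$ is a directed triangle of $A$ and is reversed in $B$.
\end{proof}

For undirected and bipartite graphs (ii) is impossible, so induction on the distance already shows that all realisations are equivalent. For directed graphs we will use the following consequence.

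\begin{cor}
\label{cor:six}
If two directed realisations $A$ and $B$ differ in exactly six entries, and these entries involve more than three vertices, then $A\sim B$.
\end{cor}
\begin{proof}
Alternative (ii) requires six disagreements within one triple. It therefore fails for $A$ and $B$, and for every pair at smaller distance. Apply (i) until the distance is zero.
\end{proof}

\subsection{Triangles that switches cannot reverse}

\begin{lemma}
\label{lem:stuck}
Let $T$ be a directed triangle of $A$ with $A\not\sim\rho_T(A)$. Then $T$ is an induced cycle set. Its vertices have a common out-degree and a common in-degree, and no other vertex has that in-degree.
\end{lemma}
\begin{proof}
Put $B=\rho_T(A)$. Suppose that some $w\notin T$ sends arcs to part, but not all, of $T$. Label $T$ so that $x\to y\to z\to x$, $w\not\to y$ and $w\to z$ in $A$. Switch $x\to y$, $w\to z$ to $x\to z$, $w\to y$. The disagreements with $B$ at $(x,y),(x,z)$ are replaced by disagreements at $(w,y),(w,z)$. Corollary~\ref{cor:six} then gives $A\sim B$, a contradiction.

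So each $w\notin T$ sends arcs to all of $T$ or to none of it; put $\alpha_w=1$ or $\alpha_w=-1$ respectively. By transposition, each $v\notin T$ receives arcs from all of $T$ or from none of it; put $\beta_v=1$ or $\beta_v=-1$ respectively. On $T$ put $\alpha=\beta=0$. We claim that, for $w\ne v$,
\begin{equation}
\label{eq:signs}
A_{wv}=1\ \text{ if }\ \alpha_w+\beta_v>0,\qquad
A_{wv}=0\ \text{ if }\ \alpha_w+\beta_v<0 .
\end{equation}
This holds by definition if $w$ or $v$ lies in $T$. Complementing all off-diagonal entries preserves switches and directed triangles, and negates $\alpha$ and $\beta$. So it suffices to exclude the case $\alpha_w=\beta_v=1$, $w\not\to v$. In that case, with $x\to y\to z\to x$ in $A$, make one switch in each graph:
\[
\begin{array}{llcl}
\text{in }A: & x\to v,\ w\to z & \text{ becomes } & x\to z,\ w\to v,\\
\text{in }B: & y\to v,\ w\to z & \text{ becomes } & y\to z,\ w\to v.
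\end{array}
\]
Row $w$ changes in the same way in both, and the disagreements at $(x,z),(y,z)$ are replaced by disagreements at $(x,v),(y,v)$. Corollary~\ref{cor:six} again gives $A\sim B$, and this contradiction proves \eqref{eq:signs}.

Now let $C$ be any realisation. The row and column sums of $A-C$ vanish, so
\[
\sum_{w\neq v}(\alpha_w+\beta_v)(A_{wv}-C_{wv})=0 .
\]
By \eqref{eq:signs} every term is non-negative, hence zero. In particular $C$ agrees with $A$ in all entries with exactly one index in $T$. Inside $T$, every vertex therefore has in-degree and out-degree one in $C$. So $T$ is a directed triangle of $C$, and hence an induced cycle set.

Finally, let $p$ vertices have $\alpha=1$ and $q$ vertices have $\beta=1$. The vertices of $T$ have in-degree $p+1$ and out-degree $q+1$. By \eqref{eq:signs}, a vertex $v\notin T$ has in-degree at least $3+(p-1)=p+2$ if $\beta_v=1$, and at most $p$ if $\beta_v=-1$.
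\end{proof}

\subsection{The limit distributions}

\begin{thm}[Carstens, Berger and Strona \cite{CBS}]
\label{thm:main}
Consider any of the Curveball algorithms, with trades or with global trades, for a degree sequence with $k$ induced cycle sets. These sets are disjoint, so $k\le n/3$. The state graph has exactly $2^k$ components, one for each way of orienting them. The components are isomorphic, and the chain converges to the uniform distribution on the component in which it starts.

In particular, the limit is uniform on all of $\Omega$ for undirected graphs, for bipartite graphs, and for directed graphs whenever the switching model is connected (equivalently, $k=0$).
\end{thm}
\begin{proof}
By Lemma~\ref{lem:symmetric} and Theorem~\ref{thm:markov}, the components are the classes of $\sim$, and the limit on each is uniform.

We claim that $A\sim B$ if and only if $A$ and $B$ orient all induced cycle sets alike. Necessity is \eqref{eq:invariant}. For sufficiency, use induction on $d(A,B)$, and apply Lemma~\ref{lem:closer} if $A\ne B$. In case (i), make the switch. In case (ii), the oppositely oriented triangle $T$ is not an induced cycle set, so $A\sim\rho_T(A)$ by Lemma~\ref{lem:stuck}; replace $A$ by $\rho_T(A)$. Either way, one graph is replaced by an equivalent one and the distance drops. By \eqref{eq:invariant} the induction hypothesis applies, which proves the claim.

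Let $T$ be an induced cycle set. By \eqref{eq:invariant} it satisfies the hypothesis of Lemma~\ref{lem:stuck}, so it is the set of all vertices of a certain in-degree. Different induced cycle sets are therefore disjoint. Two vertices of $T$ have the same degrees, so exchanging their labels permutes $\Omega$. This permutation preserves transition probabilities, because the directed algorithms treat all labels alike. It reverses $T$ and keeps the orientation of every other induced cycle set. Hence all $2^k$ orientations occur, and the corresponding components are isomorphic.
\end{proof}

\begin{cor}
\label{cor:adjusted}
From any initial directed graph, the adjusted algorithms converge to the uniform distribution on $\Omega$.
\end{cor}
\begin{proof}
The coins select each component with probability $2^{-k}$, and the chain then converges to the uniform distribution on its $|\Omega|/2^k$ states.
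\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that one comparison of two columns explains why the Curveball algorithms sample without bias. The directed triangle appears as the equality case of that comparison, and the same comparison shows that switches can reverse every triangle not forced by the degrees.

Like the theorem it proves, our argument does not bound the mixing time. Polynomial bounds for the switching model have recently been announced for all bipartite \cite{FQW} and all undirected \cite{OpenAI} degree sequences. In the bipartite case such bounds pass to the Curveball algorithm by the comparison in \cite{CK}.

\appendix
\section*{Appendix}

To run the adjusted algorithms one has to find the induced cycle sets. The test below is LaMar's \cite{LaMarRealizing}, in the simplified form of \cite[Theorem 9]{CBS}. We prove both directions.

Let vertex $j$ have in-degree $a_j$ and out-degree $b_j$, with the pairs $(a_j,b_j)$ in non-increasing lexicographic order. Row $w$ of the \emph{corrected Ferrers matrix} $F$ has ones in its first $b_w$ off-diagonal positions and zeros elsewhere. Let $f_j$ be the column sums of $F$, and put $s_l=\sum_{j\le l}(f_j-a_j)$, with $s_0=0$.

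\begin{thm}
The induced cycle sets are exactly the triples $\{i,i+1,i+2\}$ whose vertices have equal in-degrees, all have out-degree $i$, and satisfy $(s_{i-1},s_i,s_{i+1},s_{i+2})=(0,1,1,0)$.
\end{thm}
\begin{proof}
Let $A$ be any realisation.

Suppose that $T$ is an induced cycle set, and take $\alpha,\beta,q$ from the proof of Lemma~\ref{lem:stuck}. By the in-degree bounds there, the vertices with $\beta=1$ come first, then $T$, then the rest. So $T=\{i,i+1,i+2\}$, where $i=q+1$ is the common out-degree on $T$. By \eqref{eq:signs}, a row of $A$ outside $T$ either fills all its off-diagonal positions in the first $i+2$ columns, or has no ones beyond column $i-1$. The corresponding row of $F$ then does the same, so these rows contribute nothing to $s_{i-1},\dots,s_{i+2}$. In both matrices, each row in $T$ fills the first $i-1$ columns and has a single further one. These three ones lie in columns $i,i+1,i+2$ of $A$, in some order, and in columns $i+1,i,i$ of $F$. This gives the values $(0,1,1,0)$.

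Conversely, let $T=\{i,i+1,i+2\}$ satisfy the conditions. In the first $l$ columns, each row of $F$ has at least as many ones as the same row of $A$, and $s_l$ is the total excess. Since $s_{i-1}=s_{i+2}=0$, each row has the same number of ones in the columns of $T$ in $A$ as in $F$. For a row in $T$ this number is one. The conditions also give $f_i-f_{i+2}=2$, and the rows in $T$ already contribute $2$ to this difference. Every other row of $F$ is non-increasing on the columns of $T$, and so must be constant there. Thus, in $A$, each vertex outside $T$ sends arcs to all of $T$ or to none of it. As the in-degrees on $T$ are equal, the three arcs inside $T$ end at different vertices. They also start at different vertices, so $T$ is a directed triangle of $A$.
\end{proof}

With bucket sorting, the test takes time $O(n+m)$ for a directed graph with $m$ arcs.

\end{document}
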